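\documentclass[11pt,aps,pra,notitlepage,nofootinbib,tightenlines]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ns}{\mathsf{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ha}{\hat{\alpha}_{n,\rho}}
\allowdisplaybreaks

\begin{document}

\title{Relative entropy and R\'enyi measures of non-Gaussianity:\\
Operational interpretation from discrimination against all Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the discrimination of $n$ copies of a state $\rho$ of finitely many bosonic modes from $n$ copies of an unknown Gaussian state, with no bound on its displacement, squeezing, or temperature. For every $\rho$, we prove that a single test achieves against all Gaussian states the errors that are achievable against each of them separately. The loss is a factor polynomial in $n$ whenever the errors decay at most exponentially. It follows that the Stein exponent is the relative entropy of non-Gaussianity. We also obtain single-letter formulas for the Chernoff exponent and, outside a countable set of rates, for the direct exponent. For states of finite energy, the Stein exponent is attained by tests that do not depend on the state. For states of bounded photon number, the strong converse exponent is determined by the sandwiched R\'enyi divergence from the set of Gaussian states. If the photon number has a finite third moment and the information variance is non-zero, we also determine the second-order asymptotics.
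\end{abstract}

\maketitle

\section{Introduction}

An information measure acquires its meaning from the tasks whose optimal performance it describes. For the mutual information, one such task is to distinguish a given state from all product states. This paper treats the corresponding task for non-Gaussianity. We first recall the case of product states.

\paragraph*{Product alternatives.}
Let $\rho_{AB}$ be a finite-dimensional bipartite state, and suppose that $\rho_{AB}^{\otimes n}$ is tested against all states $\sigma_A^{\otimes n}\otimes\tau_B^{\otimes n}$. Building on~\cite{HT,TH}, Burri~\cite{Burri} determined the direct exponent above a critical rate, the strong converse exponent, and the second-order asymptotics of this problem. Each answer is obtained by minimizing a single-copy divergence over the non-convex set of product states.

Such formulas cannot be taken for granted. A composite quantum alternative can be strictly harder to exclude than each of its members, even at the level of the Stein exponent~\cite{BBH,MSW,HF}. The proofs in~\cite{Burri} rely on a universal state that dominates the whole alternative up to a polynomial factor, and the degree of this polynomial grows with the dimension.

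\paragraph*{Gaussian alternatives.}
For continuous-variable systems, the basic non-convex family is the set $\cG$ of Gaussian states. The \emph{relative entropy of non-Gaussianity}~\cite{GPB,MM} and its R\'enyi versions are
\begin{equation}\label{eq:measures}
\Delta(\rho)\coloneqq\inf_{\sigma\in\cG}D(\rho\|\sigma),\qquad
\Delta_s(\rho)\coloneqq\inf_{\sigma\in\cG}D_s(\rho\|\sigma),\qquad
\widetilde\Delta_s(\rho)\coloneqq\inf_{\sigma\in\cG}\widetilde D_s(\rho\|\sigma),
\end{equation}
where $D_s$ is the Petz divergence and $\widetilde D_s$ is the sandwiched divergence. If $\rho$ has finite energy, then $\Delta(\rho)=H(\rho_G)-H(\rho)$, where $\rho_G$ is the Gaussian state with the same first and second moments as $\rho$.

By the quantum Stein's lemma, $\Delta(\rho)$ is the rate at which the single state $\rho_G$ can be excluded. To certify non-Gaussianity, however, one has to exclude all Gaussian states with the same measurement. The Hilbert space is infinite-dimensional, the set $\cG$ is not compact, and no trace-class operator dominates all of its members.

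We show that the exponents are nevertheless given by single-copy expressions. Our central result is a bound at finite $n$ that holds for every $\rho$, with constants that depend only on the number of modes (Theorem~\ref{thm:finite}). It yields the direct, Chernoff, and Stein exponents without any moment assumption. A second argument, which needs assumptions on the photon number of $\rho$, yields the strong converse exponent and the second-order asymptotics. Table~\ref{tab} lists the results. For states of finite energy, the Stein exponent can moreover be attained without knowing $\rho$ (Theorem~\ref{thm:universal}).

\begin{table}
\begin{tabular}{lll}\toprule
\textbf{Quantity}&\textbf{Value}&\textbf{Conditions}\\ \midrule
Direct exponent [Theorem~\ref{thm:direct}]&
$\inf\limits_{\sigma\in\cG}\sup\limits_{s\in(0,1)}\frac{1-s}{s}(D_s(\rho\|\sigma)-R)$&
all but countably many $R>0$\\
Chernoff exponent [Corollary~\ref{cor:chernoff}]&
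$\inf\limits_{\sigma\in\cG}\sup\limits_{s\in(0,1)}(1-s)D_s(\rho\|\sigma)$& none\\
Strong converse exponent [Theorem~\ref{thm:sc}]&
$\sup\limits_{s\in(1,\infty)}\frac{s-1}{s}(R-\widetilde\Delta_s(\rho))$&
bounded photon number\\
Stein exponent [Theorem~\ref{thm:stein}]&$\Delta(\rho)$&none\\
Second-order error [Theorem~\ref{thm:second}]&$\Phi\big(r/\sqrt{V(\rho)}\big)$&
$\tr[\rho\hat N^3]<\infty$, $V(\rho)>0$\\ \bottomrule
\end{tabular}
\caption{Results for the null hypothesis $\{\rho^{\otimes n}\}$ and the alternative hypothesis $\{\sigma^{\otimes n}\}_{\sigma\in\cG}$ on finitely many modes. Here $R$ is the type-II rate and $\hat N$ is the photon number. In the last row, the type-II rate is $\Delta(\rho)+r/\sqrt n$. The alternative is unrestricted in every row.}
\label{tab}
\end{table}

\paragraph*{Related work.}
The generalized quantum Stein's lemma~\cite{HY,Lami}, its extension to von Neumann algebras~\cite{Gao}, and the single-letter criteria of~\cite{BRT} concern convex alternatives that are closed under tensor products. They do not apply to our problem, see Remark~\ref{rem:identical}. Recent work on Gaussianity testing~\cite{Girardi,Iyer,Rad,Briet} asks how many copies are needed to decide whether a state is Gaussian or far from Gaussian. The Stein's lemma in~\cite{GRTAL} concerns Gaussian measurements on Gaussian states. We are not aware of an earlier determination of the optimal exponents against all of $\cG$.

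Several of our tools have precedents. The use of a commuting operator that dominates the alternative, and of a fixed-point property of R\'enyi minimizers, follows~\cite{HT,Burri}. Invariant mixtures of Gaussian states appear in Leverrier's de Finetti reduction~\cite{Leverrier}, together with an energy cutoff. Our lower bound on such a mixture is a quantum version of the prior-mass argument from Bayesian coding~\cite{CB}. Lemma~\ref{lem:star} is a bosonic counterpart of spectrum estimation~\cite{KW}. An essential input is the dimension-free error bound of Cheng and Liu~\cite{CL}, stated in~\eqref{eq:CL}.

\paragraph*{Outline.}
Section~\ref{sec:prelim} fixes the notation and states the known results that we use. Section~\ref{sec:main} contains the theorems. Their proofs are given in Appendices~\ref{app:finite}--\ref{app:stein}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
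Logarithms are natural. The Schatten norms are written $\|\cdot\|_q$, and $\|\cdot\|$ is the operator norm or the Euclidean norm. An expression such as $\{X\le x\}$ denotes a spectral projection, and $\min(x,X)$ is defined by functional calculus. For bounded $X,T\ge0$, we set $\tr[XT]\coloneqq\tr[T^{1/2}XT^{1/2}]\in[0,\infty]$. A \emph{test} is an operator $T$ with $0\le T\le1$.

\subsection{Gaussian states}
We refer to~\cite{Weedbrook} for the facts in this subsection. Fix a number of modes $m\ge1$, and let $\cH\coloneqq L^2(\mathbb R^m)$. The annihilation operators are $a_1,\dots,a_m$, the vector of $2m$ quadratures is $\hat r$, and the photon number is $\hat N\coloneqq\sum_ja_j^\dagger a_j$. A state $\rho$ has \emph{finite energy} if $\tr[\rho\hat N]<\infty$.

The Gaussian state with covariance matrix $\Gamma$ and mean $b$ is denoted by $\sigma_{\Gamma,b}$. It depends continuously on $(\Gamma,b)$ in trace norm. In this state, the observable $u\cdot\hat r$ is normally distributed with mean $u\cdot b$ and variance $u^T\Gamma u$. The vacuum has $\Gamma=\frac12 1$.

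By Williamson's theorem, every Gaussian state has the form $U\tau_\nu U^\dagger$. Here $U$ is a Gaussian unitary, and $\tau_\nu$ is the product of thermal states with mean photon numbers $\nu\in[0,\infty)^m$. Its entropy is
\begin{equation}
h(\nu)\coloneqq\sum_jg(\nu_j),\qquad g(x)\coloneqq(1+x)\log(1+x)-x\log x .
\end{equation}
For $k\in\mathbb N^m$, let $\Pi_k$ be the finite-rank projection on $\cH^{\otimes n}$ onto the vectors for which the $n$ copies of mode $j$ contain $k_j$ photons in total, for every $j$. Then
\begin{equation}\label{eq:thermal}
\tau_\nu^{\otimes n}=\sum_ke^{-nh(k/n)-nD(\tau_{k/n}\|\tau_\nu)}\,\Pi_k\le\sum_ke^{-nh(k/n)}\,\Pi_k .
\end{equation}

\subsection{Entropies, divergences, and non-Gaussianity}
We write $H$ for the von Neumann entropy and $D$ for the relative entropy. The Petz and sandwiched divergences are
\begin{align}
D_s(\rho\|\sigma)&\coloneqq\frac1{s-1}\log\tr[\rho^s\sigma^{1-s}],&&s\in(0,1),\\
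\widetilde D_s(\rho\|\sigma)&\coloneqq\frac2\theta\log\|\sigma^{-\theta/2}\rho^{1/2}\|_{2s},\quad\theta\coloneqq\frac{s-1}{s},&&s\in(1,\infty).
\end{align}
The latter is $+\infty$ unless the range of $\rho^{1/2}$ lies in the range of $\sigma^{\theta/2}$. We also use it for unnormalized $\sigma$.

The following properties hold on separable Hilbert spaces~\cite{Hiai}. Both divergences satisfy data processing and are non-decreasing in $s$. One has $\lim_{s\to1^-}D_s=D$, and $\widetilde D_s\ge D$ for $s>1$. With respect to the trace norm, $\tr[\rho^s\sigma^{1-s}]$ is continuous and $\widetilde D_s$ is lower semicontinuous.

If $\rho$ has finite energy, then~\cite{GPB,MM}
\begin{equation}\label{eq:MM}
-\tr[\rho\log\rho_G]=H(\rho_G),\qquad\Delta(\rho)=D(\rho\|\rho_G)=H(\rho_G)-H(\rho).
\end{equation}
Otherwise $\Delta(\rho)=\infty$. This follows by measuring quadratures, since a distribution with finite relative entropy with respect to a normal distribution has a finite second moment. We denote the information variance by
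$V(\rho)\coloneqq\tr[\rho(\log\rho-\log\rho_G-\Delta(\rho))^2]$.

\subsection{Binary quantum state discrimination}
For two states $\rho,\sigma$ on $\cH$, the minimum type-I error at type-II level $\mu$ is
\begin{equation}
\ha(\mu|\sigma)\coloneqq\inf_T\big\{\tr[\rho^{\otimes n}(1-T)]:\tr[\sigma^{\otimes n}T]\le\mu\big\},
\end{equation}
where $T$ ranges over tests on $\cH^{\otimes n}$.

Let $X=\sum_ix_i|u_i\rangle\langle u_i|$ and $Y=\sum_jy_j|v_j\rangle\langle v_j|$ be spectral decompositions of positive operators. We define
\begin{equation}\label{eq:ns}
\ns(X,Y)\coloneqq\sum_{i,j}\min(x_i,y_j)|\langle u_i|v_j\rangle|^2=\sum_i\langle u_i|\min(x_i,Y)|u_i\rangle .
\end{equation}
If $X$ and $Y$ are trace class, then for all $s\in(0,1)$
\begin{equation}\label{eq:CL}
\tfrac12\ns(X,Y)\le\min_T\big(\tr[X(1-T)]+\tr[YT]\big)\le\min\big(2\ns(X,Y),\,\tr[X^sY^{1-s}]\big).
\end{equation}
This is~\cite[Theorem~4.2]{CL}. The lower bound goes back to~\cite{NS}, and the last upper bound to~\cite{ANSV}. For states $\rho,\sigma$ and $t\in\mathbb R$, the classical Cram\'er--Chernoff theorem gives
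\begin{equation}\label{eq:cramer}
\lim_{n\to\infty}\frac1n\log\ns(\rho^{\otimes n},e^{nt}\sigma^{\otimes n})=\inf_{s\in(0,1)}(1-s)\big(t-D_s(\rho\|\sigma)\big).
\end{equation}

\section{Main results}\label{sec:main}

\paragraph*{Detection of non-Gaussianity.}
Let $\rho$ be a state on $\cH$. We take $H_0^n=\{\rho^{\otimes n}\}$ and $H_1^n=\{\sigma^{\otimes n}:\sigma\in\cG\}$. The two errors of a test and their optimal trade-off are
\begin{gather}
\alpha_n(T)\coloneqq\tr[\rho^{\otimes n}(1-T)],\qquad
\beta_n(T)\coloneqq\sup_{\sigma\in\cG}\tr[\sigma^{\otimes n}T],\\
\ha(\mu)\coloneqq\inf_T\{\alpha_n(T):\beta_n(T)\le\mu\}.
\end{gather}
Thus $\beta_n(T)$ bounds the probability that a Gaussian source is wrongly certified as non-Gaussian.

\subsection{Reduction to individual Gaussian states}\label{ssec:finite}

\paragraph*{Problem formulation.}
Clearly $\ha(\mu)\ge\sup_{\sigma\in\cG}\ha(\mu|\sigma)$. On the right-hand side, the test may be adapted to $\sigma$. The following theorem shows that this freedom is worth little.

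\begin{thm}[Finite number of copies]\label{thm:finite}
Let $p\coloneqq4m(m+1)$. There is a constant $C$, depending only on $m$, with the following property. Let $\rho$ be any state on $\cH$, let $n\ge4p$, and let $a,\mu\in(0,1]$. If $\ha(\mu|\sigma)\le a$ for all $\sigma\in\cG$, then there is a test $T$ with
\begin{equation}
\alpha_n(T)\le Ka,\qquad\beta_n(T)\le K\mu,\qquad\text{where}\quad K\coloneqq Cn^p(a\mu)^{-2p/n}.
\end{equation}
\end{thm}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

If $a$ and $\mu$ decay at most exponentially, then $K=O(n^p)$.

The proof integrates $\sigma^{\otimes n}$ against the infinite measure on $(\Gamma,b)$ that is invariant under all affine maps of phase space. The resulting operator is bounded and commutes with every $\sigma^{\otimes n}$, and a polynomial multiple of it dominates them all. This gives a union bound over $\cG$. No energy cutoff is needed, because a fixed state can have a large overlap only with a set of Gaussian states of bounded measure.

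\begin{rem}[Necessity of identical copies]\label{rem:identical}
Suppose the alternative contained all products $\sigma_1\otimes\dots\otimes\sigma_n$ of Gaussian states. If $\rho$ is a mixture of Gaussian states, then $\rho^{\otimes n}$ lies in the closed convex hull of this alternative, and the minimum type-I error is $1-\mu$. In contrast, $\Delta(\rho)>0$ for every non-Gaussian mixture. Our results therefore do not extend to this larger alternative.
\end{rem}

\subsection{Operational interpretation of Petz R\'enyi non-Gaussianity from direct exponent}\label{ssec:direct}

\paragraph*{Problem formulation.}
We ask how fast the type-I error can decay when the type-II error is at most $e^{-nR}$. For $R\ge0$, define
\begin{equation}\label{eq:E}
E_\sigma(R)\coloneqq\sup_{s\in(0,1)}\frac{1-s}s\big(D_s(\rho\|\sigma)-R\big),\qquad E(R)\coloneqq\inf_{\sigma\in\cG}E_\sigma(R).
\end{equation}
These are non-increasing functions with values in $[0,\infty]$.

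\begin{thm}[Direct exponent]\label{thm:direct}
For every state $\rho$ on $\cH$ and every $R>0$,
\begin{equation}\label{eq:direct}
E(R)\le\liminf_{n\to\infty}-\frac1n\log\ha(e^{-nR})\le\limsup_{n\to\infty}-\frac1n\log\ha(e^{-nR})\le\lim_{R'\to R^-}E(R').
\end{equation}
Hence the limit exists and equals $E(R)$ for all but countably many $R>0$. If $\rho$ has trivial kernel, then this holds for all $R>0$. Furthermore, $E(R)>0$ whenever $0\le R<\Delta(\rho)$.
\end{thm}
\begin{proof}See Appendix~\ref{app:direct}.\end{proof}

We do not claim that the infimum and the supremum in~\eqref{eq:E} can be exchanged. For product alternatives, such an exchange fails already classically~\cite{LP}. Each $\Delta_s$ still has a meaning of its own, as a cutoff rate in the sense of Csisz\'ar~\cite{Csiszar}.

\begin{cor}[Forward cutoff rates]\label{cor:cutoff}
For every state $\rho$ on $\cH$ and every $s\in(0,1)$,
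\begin{equation}
\Delta_s(\rho)=\sup\Big\{R_0:\liminf_{n\to\infty}-\frac1n\log\ha(e^{-nR})\ge\frac{1-s}s(R_0-R)\ \ \forall R>0\Big\}.
\end{equation}
\end{cor}

\begin{cor}[Chernoff exponent]\label{cor:chernoff}
For every state $\rho$ on $\cH$,
\begin{equation}\label{eq:chernoff}
\lim_{n\to\infty}-\frac1n\log\inf_T\big(\alpha_n(T)+\beta_n(T)\big)=\inf_{\sigma\in\cG}\sup_{s\in(0,1)}(1-s)D_s(\rho\|\sigma).
\end{equation}
\end{cor}
\begin{proof}Both corollaries are proved in Appendix~\ref{app:direct}.\end{proof}

\subsection{Operational interpretation of sandwiched R\'enyi non-Gaussianity from strong converse exponent}\label{ssec:sc}

\paragraph*{Problem formulation.}
At large type-II rates, the probability of accepting $\rho$ tends to zero, and we ask for its exponent. We say that $\rho$ has \emph{bounded photon number} if $U\rho U^\dagger$ is supported on $\{\hat N\le L\}$ for some Gaussian unitary $U$ and some $L<\infty$.

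\begin{thm}[Strong converse exponent]\label{thm:sc}
If $\rho$ has bounded photon number, then for every $R\ge0$
\begin{equation}\label{eq:sc}
\lim_{n\to\infty}-\frac1n\log\big(1-\ha(e^{-nR})\big)=\sup_{s\in(1,\infty)}\frac{s-1}s\big(R-\widetilde\Delta_s(\rho)\big).
\end{equation}
\end{thm}
\begin{proof}See Appendix~\ref{app:sc}.\end{proof}

Optimality follows from data processing and holds for every $\rho$. For achievability, we show that a Gaussian minimizer of $\widetilde D_s$ has the same first and second moments as a tilted version of $\rho$. The bound on the photon number ensures that $\widetilde D_s$ is finite and differentiable near the minimizer. We leave open whether it can be removed.

\subsection{Stein exponent and second-order asymptotics}\label{ssec:stein}

\begin{thm}[Stein exponent]\label{thm:stein}
Let $\rho$ be any state on $\cH$. If $R<\Delta(\rho)$, then $\ha(e^{-nR})\to0$ exponentially fast. If $R>\Delta(\rho)$, then $\ha(e^{-nR})\to1$.
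\end{thm}

The same threshold is reached by a tester who does not know $\rho$.

\begin{thm}[Universal test]\label{thm:universal}
For every $R>0$ there are tests $T_n$, depending only on $m$, $n$, and $R$, such that $\beta_n(T_n)\le e^{-nR}$ and
\begin{equation}
\lim_{n\to\infty}\tr[\rho^{\otimes n}T_n]=1
\end{equation}
for every state $\rho$ of finite energy with $\Delta(\rho)>R$.
\end{thm}

At a fixed type-I error, excluding all Gaussian states is hardly more difficult than excluding $\rho_G$ alone.

\begin{thm}[Second-order asymptotics]\label{thm:second}
Suppose $\tr[\rho\hat N^2]<\infty$. For every $\varepsilon>0$ there are $K$ and $n_0$ such that
\begin{equation}\label{eq:constant}
\ha(K\mu)\le\ha(\mu|\rho_G)+\varepsilon\qquad\forall n\ge n_0,\ \mu\ge0 .
\end{equation}
If in addition $\tr[\rho\hat N^3]<\infty$ and $V(\rho)>0$, then for every $r\in\mathbb R$
\begin{equation}\label{eq:second}
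\lim_{n\to\infty}\ha\big(e^{-n\Delta(\rho)-r\sqrt n}\big)=\Phi\Big(r/\sqrt{V(\rho)}\Big),
\end{equation}
where $\Phi$ is the standard normal distribution function.
\end{thm}
\begin{proof}Theorems~\ref{thm:stein}--\ref{thm:second} are proved in Appendix~\ref{app:stein}.\end{proof}

\begin{rem}[A single photon]
Let $m=1$ and $\rho=|1\rangle\langle1|$. Then $\Delta(\rho)=\widetilde\Delta_s(\rho)=2\log2$ for all $s>1$. The Stein exponent is thus $2\log2\approx1.386$, and the strong converse exponent is $\max(0,R-2\log2)$. The largest single-photon probability of a Gaussian state is $3\sqrt3/(4e)$~\cite{FM}, so the Chernoff exponent is $\log(4e/(3\sqrt3))\approx0.738$. This smaller number is also the type-II rate obtained by checking that each copy contains exactly one photon.
\end{rem}

\appendix

\section{Proofs for Section~\ref{ssec:finite}}\label{app:finite}

\subsection{Lemmas for Theorem~\ref{thm:finite}}

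On the set of all pairs $(\Gamma,b)$, with $\Gamma$ a real positive definite $2m\times2m$ matrix and $b\in\mathbb R^{2m}$, define
\begin{equation}
\dd\pi\coloneqq(\det\Gamma)^{-m-1}\,\dd\Gamma\,\dd b .
\end{equation}
The map $(\Gamma,b)\mapsto(A\Gamma A^T,Ab+c)$ has Jacobian $|\det A|^{2m+2}$. Hence $\pi$ is invariant under this map for every invertible $A$ and every $c$. In particular, the restriction of $\pi$ to $\cG$ is invariant under Gaussian unitaries. In this appendix, $C_1$ and $C_2$ depend only on $m$.

\begin{lem}[Overlaps with Gaussian states]\label{lem:overlap}
There is $C_1<\infty$ such that, for all states $\rho$ and all $n\ge2p$,
\begin{equation}\label{eq:overlap}
\int_\cG\tr[\sqrt\rho\sqrt\sigma]^{4p}\,\dd\pi(\sigma)\le C_1,\qquad\Big\|\int_\cG\sigma^{\otimes n}\,\dd\pi(\sigma)\Big\|\le C_1 .
\end{equation}
The second integral converges weakly.
\end{lem}

\begin{proof}
We first show that
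\begin{equation}\label{eq:schur}
C_1\coloneqq\sup_{\sigma\in\cG}\int_\cG\|\sqrt\sigma\sqrt{\sigma'}\|_1^{2p}\,\dd\pi(\sigma')<\infty .
\end{equation}
Let $\sigma=\sigma_{\Gamma,b}$ and $\sigma'=\sigma_{\Gamma',b'}$. Let $B$ be the Bhattacharyya coefficient of the two classical normal distributions on $\mathbb R^{2m}$ with these moments. Choose a basis $u_1,\dots,u_{2m}$ that is orthogonal for both quadratic forms $\Gamma$ and $\Gamma'$. Then $B=\prod_jB_j$, where $B_j$ is the Bhattacharyya coefficient of the distributions of $u_j\cdot\hat r$ in $\sigma$ and $\sigma'$. Data processing for the fidelity gives $\|\sqrt\sigma\sqrt{\sigma'}\|_1\le B_j$ for each $j$ separately. Therefore
\begin{equation}
\|\sqrt\sigma\sqrt{\sigma'}\|_1^{2p}\le B^{p/m}=B^{4m+4}.
\end{equation}
We integrate the right-hand side over all pairs $(\Gamma',b')$. By affine invariance, we may take $(\Gamma,b)=(1,0)$, in which case
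\begin{equation}
B=\frac{2^m(\det\Gamma')^{1/4}}{\det(1+\Gamma')^{1/2}}\exp\Big(-\frac14b'^T(1+\Gamma')^{-1}b'\Big).
\end{equation}
Integration over $b'$ leaves a constant multiple of $\int\det(1+\Gamma')^{-2m-3/2}\,\dd\Gamma'$. In terms of the eigenvalues $x_i$ of $\Gamma'$, the Jacobian is proportional to $\prod_{i<j}|x_i-x_j|\le\prod_i(1+x_i)^{2m-1}$. Since $(1+x)^{-5/2}$ is integrable on $(0,\infty)$, this proves~\eqref{eq:schur}.

Let $\phi\ge0$ be a bounded function on $\cG$ whose support has finite measure. By~\eqref{eq:schur} and $2\phi(\sigma)\phi(\sigma')\le\phi(\sigma)^2+\phi(\sigma')^2$,
\begin{equation}
\Big\|\int\phi(\sigma)\sqrt\sigma^{\,\otimes2p}\,\dd\pi\Big\|_2^2=\iint\phi(\sigma)\phi(\sigma')\tr[\sqrt\sigma\sqrt{\sigma'}]^{2p}\,\dd\pi\,\dd\pi\le C_1\int\phi^2\,\dd\pi .
\end{equation}
The operator $\sqrt\rho^{\,\otimes2p}$ has Hilbert--Schmidt norm one. Taking the inner product with it gives
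\begin{equation}
\int\phi(\sigma)\tr[\sqrt\rho\sqrt\sigma]^{2p}\,\dd\pi\le\Big(C_1\int\phi^2\,\dd\pi\Big)^{1/2}.
\end{equation}
The first bound in~\eqref{eq:overlap} follows by duality in $L^2(\pi)$.

For the second bound, let $\mathcal B\subseteq\cG$ have finite measure. Define $J:\cH^{\otimes n}\to L^2(\mathcal B,\pi;\cH^{\otimes n})$ by $(Jv)(\sigma)\coloneqq\sqrt\sigma^{\,\otimes n}v$. Then $J^\dagger J=\int_{\mathcal B}\sigma^{\otimes n}\dd\pi$. The operator $JJ^\dagger$ has the kernel $(\sqrt\sigma\sqrt{\sigma'})^{\otimes n}$, whose norm is at most $\|\sqrt\sigma\sqrt{\sigma'}\|_1^{2p}$. The estimate just used gives $\|JJ^\dagger\|\le C_1$. Now let $\mathcal B$ increase to $\cG$.
\end{proof}

\begin{lem}[Universal Gaussian operator]\label{lem:omega}
There is $C_2<\infty$ such that, for all $n\ge2p$, the operator
\begin{equation}\label{eq:omega}
\omega_n\coloneqq C_2n^p\int_\cG\sigma^{\otimes n}\,\dd\pi(\sigma)
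\end{equation}
has the following properties.

\textup{(a)} It commutes with every $\Pi_k$ and with $\sigma^{\otimes n}$ for every $\sigma\in\cG$.

\textup{(b)} $\sigma^{\otimes n}\le\omega_n$ for every $\sigma\in\cG$.

\textup{(c)} $\min(x,\omega_n)\le C_2n^p\int_\cG\min(x,\sigma^{\otimes n})\,\dd\pi(\sigma)$ for every $x>0$.
\end{lem}

\begin{proof}[Proof of (a)]
By the invariance of $\pi$, the operator $\omega_n$ commutes with $U^{\otimes n}$ for every Gaussian unitary $U$. Phase rotations of the individual modes show that it commutes with each $\Pi_k$. By~\eqref{eq:thermal}, it commutes with $\tau_\nu^{\otimes n}$, and hence with $(U\tau_\nu U^\dagger)^{\otimes n}$.
\end{proof}

\begin{proof}[Proof of (b)]
By the invariance of $\omega_n$, part (a), and~\eqref{eq:thermal}, it suffices to show that
\begin{equation}\label{eq:goal}
\langle v|\omega_n|v\rangle\ge e^{-nh(k/n)}
\end{equation}
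for every unit vector $v$ in the range of $\Pi_k$.

The average of the $n$ single-copy marginals of $v$ is invariant under the phase rotation of each mode, and its mean photon numbers are $k/n$. It therefore has mean zero and the same covariance matrix $\Gamma$ as $\tau_{k/n}$. Let $\epsilon\coloneqq n^{-2}$ and
\begin{equation}
\mathcal B\coloneqq\{(\Gamma',b'):\ \Gamma+b'b'^T<\Gamma'\le(1+\epsilon)\Gamma\}.
\end{equation}
Since $\Gamma'>\Gamma$, each element of $\mathcal B$ defines a Gaussian state $\sigma'$ with trivial kernel. Thus $-\log\sigma'=c+(\hat r-b')^TM(\hat r-b')$ for a constant $c$ and a real matrix $M>0$, and $H(\sigma')=c+\tr[M\Gamma']$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
-\frac1n\log\langle v|\sigma'^{\otimes n}|v\rangle\le c+\tr[M(\Gamma+b'b'^T)]\le H(\sigma')\le H(\sigma_{(1+\epsilon)\Gamma,0}).
\end{equation}
The last step holds because $\sigma_{(1+\epsilon)\Gamma,0}$ is a mixture of displacements of $\sigma'$.

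The function $g$ is concave, with $g(0)=0$ and $g'(x)\le\min(x^{-1},x^{-1/2})$. Hence
\begin{equation}
g\big(x+\epsilon(x+\tfrac12)\big)-g(x)\le\epsilon+g(\epsilon/2)\le\epsilon+\sqrt{2\epsilon}\le3/n\qquad\forall x\ge0 .
\end{equation}
The right-hand side of~\eqref{eq:jensen} is therefore at most $h(k/n)+3m/n$.

To estimate $\pi(\mathcal B)$, we may take $\Gamma=1$ by affine invariance. The substitution $\Gamma'=1+\epsilon X$, $b'=\sqrt\epsilon\,y$ gives $\pi(\mathcal B)\ge c_m\epsilon^{m(2m+1)+m}=c_mn^{-p}$, where $c_m>0$ depends only on $m$. Thus~\eqref{eq:goal} holds with $C_2\coloneqq e^{3m}/c_m$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\chi(y)\coloneqq\min(x/y,1)$ and $\chi(0)\coloneqq1$, so that $\min(x,y)=y\chi(y)$. Since $\chi$ is non-increasing, (a) and (b) give $\sigma^{\otimes n}\chi(\omega_n)\le\sigma^{\otimes n}\chi(\sigma^{\otimes n})$. Integrate this inequality against $C_2n^p\,\dd\pi$.
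\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
Let $\gamma\coloneqq a/\mu$. For each $\sigma\in\cG$, we have two bounds:
\begin{equation}
\ns(\rho^{\otimes n},\gamma\sigma^{\otimes n})\le2(a+\gamma\mu)=4a,\qquad
\ns(\rho^{\otimes n},\gamma\sigma^{\otimes n})\le\sqrt\gamma\,\tr[\sqrt\rho\sqrt\sigma]^n .
\end{equation}
The first follows from the hypothesis and the lower bound in~\eqref{eq:CL}. The second follows from $\min(x,y)\le\sqrt{xy}$. Their geometric mean with weights $1-4p/n$ and $4p/n$ gives
\begin{equation}\label{eq:interpolate}
\ns(\rho^{\otimes n},\gamma\sigma^{\otimes n})\le4a\,(a\mu)^{-2p/n}\tr[\sqrt\rho\sqrt\sigma]^{4p}.
\end{equation}
By Lemma~\ref{lem:omega}~(a), $\omega_n$ has an orthonormal eigenbasis. With $C\coloneqq8C_1C_2$, we obtain
\begin{align}
\ns(\rho^{\otimes n},\gamma\omega_n)&\le C_2n^p\int_\cG\ns(\rho^{\otimes n},\gamma\sigma^{\otimes n})\,\dd\pi(\sigma)\label{eq:union}\\
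&\le Ka/2 .\label{eq:union2}
\end{align}
\eqref{eq:union} follows from~\eqref{eq:ns} and Lemma~\ref{lem:omega}~(c). \eqref{eq:union2} follows from~\eqref{eq:interpolate} and Lemma~\ref{lem:overlap}.

The operator $\omega_n$ is not trace class, so we truncate it. Let $F_j$ project onto the vectors with at most $j$ photons in total. The finite-rank operators $\omega_nF_j$ increase to $\omega_n$, and $\min(x,\omega_nF_j)\le\min(x,\omega_n)$. By~\eqref{eq:CL} and~\eqref{eq:union2}, there are tests $T_j$ with
\begin{equation}
\alpha_n(T_j)+\gamma\tr[\omega_nF_iT_j]\le Ka\qquad\forall i\le j .
\end{equation}
Let $T$ be a weak-$*$ cluster point of $(T_j)$. It is a test and satisfies the same inequality for every $i$. Letting $i\to\infty$ gives
\begin{equation}\label{eq:strong}
\alpha_n(T)\le Ka,\qquad\tr[\omega_nT]\le K\mu .
\end{equation}
Finally, $\beta_n(T)\le\tr[\omega_nT]$ by Lemma~\ref{lem:omega}~(b).
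\end{proof}

\section{Proofs for Section~\ref{ssec:direct}}\label{app:direct}

\subsection{Lemma for Theorem~\ref{thm:direct}}

\begin{lem}[Compactness]\label{lem:compact}
For every state $\rho$ and every $c<\infty$, the set $\{\sigma\in\cG:D_{1/2}(\rho\|\sigma)\le c\}$ is compact in trace norm. Moreover, $E$ is lower semicontinuous, and the infimum defining $E(R)$ is attained.
\end{lem}

\begin{proof}
The distributions of $u\cdot\hat r$ in $\rho$, for unit vectors $u$, form a tight family. For states of finite energy this is Chebyshev's inequality, and the general case follows by approximation in trace norm.

Suppose $\|\Gamma\|+\|b\|\to\infty$ along a sequence of Gaussian states. Then one can choose unit vectors $u$ such that the normal distributions of $u\cdot\hat r$ give vanishing mass to each bounded interval. By data processing, $D_{1/2}(\rho\|\sigma_{\Gamma,b})\to\infty$. The set in question therefore corresponds to a closed and bounded set of parameters, so it is compact.

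The function $(\sigma,R)\mapsto E_\sigma(R)$ is a supremum of continuous extended-real functions, and hence lower semicontinuous. It satisfies $E_\sigma(R)\ge D_{1/2}(\rho\|\sigma)-R$. The remaining claims follow from compactness.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:direct}}

\begin{proof}[Proof of achievability]
Apply the last bound in~\eqref{eq:CL} to $\rho^{\otimes n}$ and $\gamma\sigma^{\otimes n}$, with $\gamma^s=e^{nR'-n(1-s)D_s(\rho\|\sigma)}$. Optimizing over $s$ gives the usual Hoeffding bound
\begin{equation}
\ha(e^{-nR'}|\sigma)\le e^{-nE_\sigma(R')}\qquad\forall n\ge1,
\end{equation}
which is trivial if $\rho$ and $\sigma$ are orthogonal.

Let $R'>R$, and let $x\in[0,E(R')]$ be finite. Theorem~\ref{thm:finite} applies with $a=e^{-nx}$, $\mu=e^{-nR'}$, and $K=O(n^p)$. For large $n$ we have $K\mu\le e^{-nR}$, so the limit inferior in~\eqref{eq:direct} is at least $x$, and thus at least $E(R')$. Since $E$ is non-increasing and lower semicontinuous, $E(R')\to E(R)$ as $R'\to R^+$.
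\end{proof}

\begin{proof}[Proof of optimality]
We show that, for all $\sigma\in\cG$ and $0\le R'<R$,
\begin{equation}\label{eq:converse}
\limsup_{n\to\infty}-\frac1n\log\ha(e^{-nR})\le E_\sigma(R').
\end{equation}
Otherwise, there are $x>E_\sigma(R')$ and tests with $\alpha_n\le e^{-nx}$ and $\beta_n\le e^{-nR}$ for infinitely many $n$. For these $n$, \eqref{eq:CL} gives $\ns(\rho^{\otimes n},e^{n(R-x)}\sigma^{\otimes n})\le4e^{-nx}$. By~\eqref{eq:cramer},
\begin{equation}
\inf_{s\in(0,1)}\big[(1-s)(R-D_s(\rho\|\sigma))+sx\big]\le0 .
\end{equation}
However, by the definition of $E_\sigma(R')$, the bracket is at least $\min(R-R',\,x-E_\sigma(R'))>0$. This contradiction proves~\eqref{eq:converse}, and with it~\eqref{eq:direct}.
\end{proof}

\begin{proof}[Proof of the remaining assertions]
A monotone function has at most countably many discontinuities. If $\rho$ has trivial kernel, then $D_s(\rho\|\sigma)\to0$ as $s\to0$. Each $E_\sigma$ is then finite and convex on $(0,\infty)$, hence continuous. So $E$ is upper semicontinuous there, and continuous by Lemma~\ref{lem:compact}.

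If $0\le R<\Delta(\rho)$, then $E_\sigma(R)>0$ for every $\sigma\in\cG$, because $D_s\to D$ as $s\to1$. Since the infimum is attained, $E(R)>0$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:cutoff} and~\ref{cor:chernoff}}

\begin{proof}[Proof of Corollary~\ref{cor:cutoff}]
The value $R_0=\Delta_s(\rho)$ is feasible, because $E(R)\ge\frac{1-s}s(\Delta_s(\rho)-R)$.

Conversely, let $R_0$ be feasible and let $\sigma\in\cG$ satisfy $D_s(\rho\|\sigma)<\infty$. The function $t\mapsto\log\tr[\rho^t\sigma^{1-t}]$ is convex. Hence $u\mapsto uD_{1/(1+u)}(\rho\|\sigma)$ is concave on $(0,\infty)$. It is also non-negative, so it has a supergradient $R'\ge0$ at $u=(1-s)/s$. This means that $E_\sigma(R')=\frac{1-s}s(D_s(\rho\|\sigma)-R')$. Letting $R\to R'^+$ in~\eqref{eq:converse} gives $R_0\le D_s(\rho\|\sigma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chernoff}]
Let $\xi$ be the right-hand side of~\eqref{eq:chernoff}. It is finite, since $\cG$ contains states with trivial kernel. By~\eqref{eq:CL}, the hypothesis of Theorem~\ref{thm:finite} holds with $a=\mu=e^{-n\xi}$. This proves achievability. Optimality follows from the lower bound in~\eqref{eq:CL} and from~\eqref{eq:cramer} with $t=0$.
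\end{proof}

\section{Proofs for Section~\ref{ssec:sc}}\label{app:sc}

\subsection{Lemmas for Theorem~\ref{thm:sc}}

We need a second dominating operator, whose eigenvalues are explicit.

\begin{lem}[A sharper dominating operator]\label{lem:star}
For $n\ge2m+2$ there is an injective operator $0\le\omega_n^\star\le1$ on $\cH^{\otimes n}$ with the following properties.

\textup{(a)} It commutes with $U^{\otimes n}$ for every Gaussian unitary $U$. For every $\sigma\in\cG$, it commutes with $\sigma^{\otimes n}$ and satisfies $\sigma^{\otimes n}\le\omega_n^\star$.

\textup{(b)} If $\tr[\rho\hat N^2]<\infty$ and $\varepsilon>0$, then there is $K$ such that, for all large $n$,
\begin{equation}
\tr\big[\rho^{\otimes n}\{\omega_n^\star\le K\rho_G^{\otimes n}\}\big]\ge1-\varepsilon .
\end{equation}
\end{lem}

\begin{proof}[Proof of (a)]
Let $\ell\coloneqq n-1$. Mix the $n$ copies by a real orthogonal matrix whose first row is $n^{-1/2}(1,\dots,1)$, and label the new copies by $0,1,\dots,\ell$. This transformation maps $\sigma_{\Gamma,b}^{\otimes n}$ to $\sigma_{\Gamma,\sqrt nb}\otimes\sigma_{\Gamma,0}^{\otimes\ell}$. Common displacements now act on copy $0$ only, while common symplectic transformations act as before. We work in these coordinates. Let $a_{ic}$ annihilate mode $i$ of copy $c$, and set
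\begin{equation}
M_{ij}\coloneqq\sum_{c=1}^\ell a_{ic}^\dagger a_{jc},\qquad L_{ij}\coloneqq\sum_{c=1}^\ell a_{ic}a_{jc}.
\end{equation}
The $M_{ij}$ generate a representation of $U(m)$.

We use the decomposition of Kashiwara and Vergne~\cite{KV}. The space $\cH^{\otimes\ell}$ is an orthogonal sum of subspaces $\cH_\lambda$, indexed by partitions $\lambda$ with at most $m$ parts. Each is invariant under common symplectic transformations. The subspace $\cH_\lambda$ is generated by applying polynomials in the $L_{ij}^\dagger$ to the vectors of $U(m)$-type $\lambda$ that are annihilated by all $L_{ij}$. With $P_\lambda$ the projection onto $\cH_\lambda$, define
\begin{equation}
\omega_n^\star\coloneqq1\otimes\sum_\lambda e^{-\ell h(\lambda/\ell)}P_\lambda .
\end{equation}
This operator commutes with all $U^{\otimes n}$, and hence with all $\sigma^{\otimes n}$, as in Lemma~\ref{lem:omega}~(a).

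The label $\lambda$, the $U(m)$-type $\kappa$, and the photon numbers $k_i=M_{ii}$ are commuting observables. The polynomials in the $L_{ij}^\dagger$ carry polynomial representations of $U(m)$. The Littlewood--Richardson rule therefore gives $\kappa_i\ge\lambda_i$ for all $i$. The weight $k$ is majorized by the highest weight $\kappa$. Since $g$ is increasing and concave,
\begin{equation}\label{eq:chain}
h(k/\ell)\ge h(\kappa/\ell)\ge h(\lambda/\ell).
\end{equation}
By~\eqref{eq:thermal}, $\tau_\nu\otimes\tau_\nu^{\otimes\ell}\le\omega_n^\star$. The claim for all Gaussian states follows by invariance.
\end{proof}

\begin{proof}[Proof of (b)]
We show that both inequalities in~\eqref{eq:chain} are typically tight up to $O(1/\ell)$.

The Casimir operator $\sum_{i,j}M_{ij}M_{ji}$ has the value $\sum_i\kappa_i(\kappa_i+m+1-2i)\ge\|\kappa\|^2$. Hence
\begin{equation}\label{eq:cas1}
\sum_{i\ne j}M_{ij}^\dagger M_{ij}\ge\|\kappa\|^2-\|k\|^2\ge0 .
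\end{equation}
Let $J_{cd}\coloneqq\sum_i(a_{ic}^\dagger a_{id}-a_{id}^\dagger a_{ic})$ be the generators of the rotations of the copies $1,\dots,\ell$. Normal ordering gives
\begin{equation}
\sum_{c<d}J_{cd}^\dagger J_{cd}=\sum_{i,j}M_{ij}M_{ji}+(\ell-m-1)\sum_iM_{ii}-\sum_{i,j}L_{ij}^\dagger L_{ij}.
\end{equation}
The left-hand side commutes with every $L_{ij}^\dagger$. Evaluating it on the generating vectors shows that it equals $\sum_i\lambda_i(\lambda_i+\ell-2i)$ on $\cH_\lambda$. Therefore
\begin{equation}\label{eq:cas2}
\sum_{i,j}L_{ij}^\dagger L_{ij}=\sum_i(\kappa_i-\lambda_i)(\kappa_i+\lambda_i+\ell-2i)\ge(\ell-2m)\sum_i(\kappa_i-\lambda_i)\ge0 .
\end{equation}

Gaussian unitaries preserve the moment assumption, so by (a) we may assume $\rho_G=\tau_\nu$. Then
\begin{equation}
\tr[\rho a_i]=\tr[\rho a_ia_j]=0,\qquad\tr[\rho a_i^\dagger a_j]=\nu_i\delta_{ij}.
\end{equation}
The quadratures of copy $0$ are normalized sums of independent centered variables, so their fourth moments are bounded in $n$. Each of the operators $L_{ij}$ and $M_{ij}-n\nu_i\delta_{ij}$ is a sum of centered single-copy operators over the original $n$ copies, minus a quadratic operator on copy $0$. Hence $\tr[\rho^{\otimes n}X^\dagger X]=O(n)$ for each such operator $X$.

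Let $k^0$ denote the photon numbers of copy $0$. By Markov's inequality, \eqref{eq:cas1}, and~\eqref{eq:cas2}, there is $K_0$ such that the event
\begin{equation}\label{eq:event}
\|k^0\|\le K_0,\quad\|k-\ell\nu\|^2\le K_0\ell,\quad\|\kappa\|^2-\|k\|^2\le K_0\ell,\quad\sum_i(\kappa_i-\lambda_i)\le K_0
\end{equation}
has probability at least $1-\varepsilon$ in $\rho^{\otimes n}$ for all large $n$. In addition, $k_j=k_j^0=0$ almost surely whenever $\nu_j=0$. We now restrict to this event.

Let $m'$ be the number of non-zero $\nu_j$, and let $k^\downarrow$ be the decreasing rearrangement of $k$. Majorization and summation by parts give $k^\downarrow\cdot(\kappa-k^\downarrow)\ge0$. Thus $\|\kappa-k^\downarrow\|^2\le\|\kappa\|^2-\|k\|^2\le K_0\ell$. For large $n$, the first $m'$ entries of $k^\downarrow/\ell$, $\kappa/\ell$, and $\lambda/\ell$ are therefore bounded below by a constant $c>0$. The other entries vanish, since $\kappa$ majorizes $k$ and $\lambda_i\le\kappa_i$.

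On $[c,\infty)$, the function $g$ is Lipschitz, and $g(x)+c'x^2$ is convex for a suitable $c'$. By majorization and~\eqref{eq:event},
\begin{equation}
\ell h(\lambda/\ell)\ge\ell h(\kappa/\ell)-O(1)\ge\ell h(k/\ell)-c'\,\frac{\|\kappa\|^2-\|k\|^2}\ell-O(1)\ge\ell h(k/\ell)-O(1).
\end{equation}
Also by~\eqref{eq:event}, $\ell D(\tau_{k/\ell}\|\tau_\nu)=O(1)$, and the eigenvalue of $\tau_\nu$ at $k^0$ is bounded away from zero. By~\eqref{eq:thermal}, the eigenvalue of $\rho_G^{\otimes n}$ is thus at least a constant times $e^{-\ell h(\lambda/\ell)}$, which is the eigenvalue of $\omega_n^\star$.
\end{proof}

\begin{lem}[Single-letter formula]\label{lem:single}
If $\rho$ has bounded photon number and $s>1$, then
\begin{equation}
\liminf_{n\to\infty}\frac1n\widetilde D_s(\rho^{\otimes n}\|\omega_n^\star)\ge\widetilde\Delta_s(\rho).
\end{equation}
\end{lem}

\begin{proof}
The state $\rho$ is dominated by a multiple of a Gaussian state, so $\widetilde\Delta_s(\rho)$ is finite and bounded in $s$. By lower semicontinuity, $\widetilde D_s\ge D_{1/2}$, and Lemma~\ref{lem:compact}, a Gaussian minimizer exists. After applying a Gaussian unitary, we may assume that it is $\tau_\nu$. Define
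\begin{equation}
X\coloneqq\tau_\nu^{-\theta/2}\rho^{1/2},\qquad\tilde\rho\coloneqq(XX^\dagger)^s/\|X\|_{2s}^{2s}.
\end{equation}
We claim that $\tilde\rho$ has finite moments of all orders and that $\tilde\rho_G=\tau_\nu$.

On the modes with $\nu_j=0$, both $\rho$ and $\tilde\rho$ are in the vacuum. In proving the claim we consider only the other modes, and set $\beta_j\coloneqq\log(1+1/\nu_j)$. In the Bargmann representation, the range of $\rho$ is a finite-dimensional space of functions
\begin{equation}\label{eq:bargmann}
f(z)\exp\big(\tfrac12z^TAz+w^Tz\big),
\end{equation}
where $f$ is a polynomial, and the symmetric matrix $A$ and the vector $w$ are fixed. Gaussian unitaries preserve this form and change the coefficients smoothly. A non-zero function~\eqref{eq:bargmann} is normalizable exactly when $\|A\|<1$, as one sees by bringing $A$ to non-negative diagonal form. In that case all of its moments are finite.

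Up to a scalar, $\tau_\nu^{-\theta/2}$ acts as the dilation $z_j\mapsto e^{\theta\beta_j/2}z_j$. So the range of $X$ again consists of functions~\eqref{eq:bargmann}, and these are normalizable. This proves the assertion about moments. Since $\|A\|<1$ is an open condition, $\tau_\nu^{-\theta/2}U\rho^{1/2}$ depends smoothly on the $\beta_j$ and on the Gaussian unitary $U$ near $U=1$.

For a variation with $\dot X=ZX$, the derivative of $\log\|X\|_{2s}$ is $\operatorname{Re}\tr[\tilde\rho Z]$. It vanishes because $\tau_\nu$ is a minimizer.

First, let $Y$ be one of $a_i$, $a_ia_j$, and $a_i^\dagger a_j$. Then $\tau_\nu^{-\theta/2}Y=e^{-\eta}Y\tau_\nu^{-\theta/2}$, where $2\eta/\theta$ equals $\beta_i$, $\beta_i+\beta_j$, and $\beta_j-\beta_i$, respectively. For $c\in\mathbb C$, the variation $U=\exp(t(cY-\bar cY^\dagger))$ has $Z=ce^{-\eta}Y-\bar ce^\eta Y^\dagger$. Hence $\sinh(\eta)\operatorname{Re}(c\tr[\tilde\rho Y])=0$, so $\tr[\tilde\rho Y]=0$ whenever $\eta\ne0$.

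Second, within each group of modes with equal $\beta_j$, a passive Gaussian unitary diagonalizes the matrix $\tr[\tilde\rho a_i^\dagger a_j]$ and leaves $\tau_\nu$ unchanged. In these coordinates, varying $\beta_j$ gives $Z=\frac\theta2(a_j^\dagger a_j-\nu_j)$, so $\tr[\tilde\rho a_j^\dagger a_j]=\nu_j$. This proves the claim.

By Lemma~\ref{lem:star}~(b) applied to $\tilde\rho$, there is $K$ such that $P\coloneqq\{\omega_n^\star\le K\tau_\nu^{\otimes n}\}$ satisfies $\tr[\tilde\rho^{\otimes n}P]\ge\frac12$ for all large $n$. Then
\begin{align}
\big\|(\omega_n^\star)^{-\theta/2}(\rho^{1/2})^{\otimes n}\big\|_{2s}&\ge K^{-\theta/2}\|PX^{\otimes n}\|_{2s}\label{eq:s1}\\
&\ge K^{-\theta/2}\|X\|_{2s}^n\tr[\tilde\rho^{\otimes n}P].\label{eq:s2}
\end{align}
\eqref{eq:s1} holds because $P$, $\omega_n^\star$, and $\tau_\nu^{\otimes n}$ commute. \eqref{eq:s2} is H\"older's inequality $\tr[P(WW^\dagger)^s]\le\|PW\|_{2s}\|W\|_{2s}^{2s-1}$ for $W=X^{\otimes n}$. Since $\frac2\theta\log\|X\|_{2s}=\widetilde\Delta_s(\rho)$, the lemma follows.
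\end{proof}

\subsection{Proof of Theorem~\ref{thm:sc}}

\begin{proof}[Proof of achievability]
We use the theorem of Mosonyi and Ogawa~\cite{MO}. For a state $\rho'$ and a positive definite state $W$ on a finite-dimensional space, it states that the strong converse exponent at type-II rate $r\ge0$ is
\begin{equation}\label{eq:MO}
\sup_{s>1}\frac{s-1}s\big(r-\widetilde D_s(\rho'\|W)\big).
\end{equation}
By rescaling, the same holds for positive definite $W$ with $\tr[W]\ge1$.

Both sides of~\eqref{eq:sc} are invariant under Gaussian unitaries, so we may assume that $\rho$ is supported on $\{\hat N\le L\}$. Fix a block length $l\ge2m+2$. Let $F$ project onto the vectors of $\cH^{\otimes l}$ with at most $lL$ photons. Then $F$ commutes with $\omega_l^\star$, and its range contains the support of $\rho^{\otimes l}$.

Apply~\eqref{eq:MO} on this range, with $\rho'=\rho^{\otimes l}$, $W=F\omega_l^\star$, and $r=lR$. Here $\tr[W]\ge1$ because $\omega_l^\star$ dominates the vacuum. A test $T$ on $j$ blocks, extended by zero, satisfies $\beta_{jl}(T)\le\tr[(\omega_l^\star)^{\otimes j}T]=\tr[W^{\otimes j}T]$. If $l$ does not divide $n$, we discard the remaining copies and multiply the test by $e^{-lR}$. Writing $s=1/(1-\theta)$, we obtain
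\begin{equation}\label{eq:block}
\limsup_{n\to\infty}-\frac1n\log\big(1-\ha(e^{-nR})\big)\le\sup_{\theta\in(0,1)}\theta\big(R-d_l(\theta)\big),\qquad d_l(\theta)\coloneqq\frac1l\widetilde D_s(\rho^{\otimes l}\|\omega_l^\star).
\end{equation}

It remains to let $l\to\infty$. Let $S$ be the right-hand side of~\eqref{eq:sc}. Then $S\ge0$, since $\widetilde\Delta_s(\rho)$ is bounded. The functions $d_l$ are non-decreasing, and they are bounded below by $-H(\rho)$ because $\omega_l^\star\le1$. Choose $\theta_l$ that attains the supremum in~\eqref{eq:block} up to $1/l$, and pass to a subsequence with $\theta_l\to\theta_*$.

If $\theta_*=0$, then $\limsup_l\theta_l(R-d_l(\theta_l))\le0\le S$. If $\theta_*>0$, then monotonicity and Lemma~\ref{lem:single} bound this limit superior by $\theta_*(R-\widetilde\Delta_{1/(1-\theta)}(\rho))\le(\theta_*/\theta)S$ for every $\theta\in(0,\theta_*)$. Letting $\theta\to\theta_*$ shows that the left-hand side of~\eqref{eq:block} is at most $S$.
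\end{proof}

\begin{proof}[Proof of optimality]
Let $\beta_n(T)\le e^{-nR}$, $\sigma\in\cG$, and $s>1$. Data processing under the measurement $(T,1-T)$ gives
\begin{equation}
\tr[\rho^{\otimes n}T]\le\exp\Big(-n\frac{s-1}s\big(R-\widetilde D_s(\rho\|\sigma)\big)\Big).
\end{equation}
Optimizing over $\sigma$ and $s$ completes the proof.
\end{proof}

\section{Proofs for Section~\ref{ssec:stein}}\label{app:stein}

\subsection{Proof of Theorem~\ref{thm:stein}}

We use a standard typicality estimate, in a form that allows unnormalized operators.

\begin{lem}\label{lem:typical}
Let $H(\rho)<\infty$ and $x<R+H(\rho)$. Let $W_n\ge0$ be bounded, let $Q_n\coloneqq\{W_n>e^{-nx}\}$, and let $T_n$ be tests with $\tr[W_nT_n]\le e^{-nR}$. If one of the sequences $\tr[\rho^{\otimes n}Q_n]$ and $\tr[\rho^{\otimes n}T_n]$ tends to $1$, then the other tends to $0$.
\end{lem}

\begin{proof}
Choose $y\in(x-R,H(\rho))$, and let $\rho_n\coloneqq\rho^{\otimes n}\{\rho^{\otimes n}\le e^{-ny}\}$. By the law of large numbers, $\|\rho_n-\rho^{\otimes n}\|_1\to0$. By the Cauchy--Schwarz inequality,
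\begin{equation}
|\tr[\rho_nQ_nT_n]|^2\le\tr[\rho_nQ_nT_nQ_n]\le e^{-ny}\tr[Q_nT_n]\le e^{n(x-R-y)}\to0 .
\end{equation}
Thus $\tr[\rho^{\otimes n}Q_nT_n]\to0$. If one of the two factors $Q_n$ and $T_n$ has expectation tending to $1$, then the Cauchy--Schwarz inequality allows us to replace it by $1$ at a vanishing cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
The first assertion is trivial for $R\le0$ and follows from Theorem~\ref{thm:direct} for $R>0$.

Suppose $R>\Delta(\rho)$. Then $\rho$ has finite energy, and by~\eqref{eq:MM} we can choose $x$ with $H(\rho_G)<x<R+H(\rho)$. For $W_n=\rho_G^{\otimes n}$, the law of large numbers and~\eqref{eq:MM} give $\tr[\rho^{\otimes n}Q_n]\to1$. By Lemma~\ref{lem:typical}, $\tr[\rho^{\otimes n}T_n]\to0$ for all tests with $\beta_n(T_n)\le e^{-nR}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

\begin{proof}
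Let $F_L\coloneqq\{\hat N\le L\}$. Let $\mathcal D$ be the countable set of states proportional to $\zeta'\oplus e^{-\hat N}(1-F_L)$, where $L\in\mathbb N$ and $\zeta'$ is positive definite on the range of $F_L$, with complex rational entries in the Fock basis. For every $\rho$ of finite energy,
\begin{equation}\label{eq:dense}
\inf_{\zeta\in\mathcal D}\big(-\tr[\rho\log\zeta]\big)=H(\rho).
\end{equation}
Indeed, let $\zeta'$ approach $F_L\rho F_L+\eta F_L$, and then let $\eta\to0$ and $L\to\infty$. The eigenvalues of $F_L\rho F_L$ increase to those of $\rho$, so the entropies converge. The tail $\tr[\rho\hat N(1-F_L)]$ tends to $0$, and the normalization tends to $1$.

Enumerate $\mathcal D\times\mathbb Q$ as $(\zeta_j,x_j)_{j\ge1}$. For $n<4p$, set $T_n\coloneqq0$. For $n\ge4p$, define
\begin{gather}
A_{n,j}\coloneqq\{\zeta_j^{\otimes n}\ge e^{-nx_j}\},\qquad B_{n,j}\coloneqq\{\omega_n\le n^{-2}e^{-n(R+x_j)}\},\\
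S_n\coloneqq\sum_{j=1}^nB_{n,j}A_{n,j}B_{n,j},\qquad T_n\coloneqq nS_n(1+nS_n)^{-1}.
\end{gather}
Since $\tr[A_{n,j}]\le e^{nx_j}$, we have $\beta_n(T_n)\le n\tr[\omega_nS_n]\le e^{-nR}$. The function $y\mapsto ny/(1+ny)$ is operator monotone, so
\begin{equation}\label{eq:or}
T_n\ge\frac n{n+1}B_{n,j}A_{n,j}B_{n,j}\qquad\forall j\le n .
\end{equation}

Now let $\rho$ have finite energy and $\Delta(\rho)>R$. By~\eqref{eq:MM} and~\eqref{eq:dense}, there is $j$ with
\begin{equation}
-\tr[\rho\log\zeta_j]<x_j<H(\rho_G)-R .
\end{equation}
The law of large numbers gives $\tr[\rho^{\otimes n}A_{n,j}]\to1$.

Choose $x\in(R+x_j,H(\rho_G))$, and then $R'\in(0,\Delta(\rho))$ with $x<R'+H(\rho)$. The achievability proof of Theorem~\ref{thm:direct}, together with~\eqref{eq:strong}, provides tests $T_n'$ with $\alpha_n(T_n')\to0$ and $\tr[\omega_nT_n']\le e^{-nR'}$. By Lemma~\ref{lem:typical}, $\tr[\rho^{\otimes n}\{\omega_n>e^{-nx}\}]\to0$. Hence $\tr[\rho^{\otimes n}B_{n,j}]\to1$.

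Both projections in~\eqref{eq:or} thus have probability tending to $1$, and it follows that $\tr[\rho^{\otimes n}T_n]\to1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:second}}

\begin{proof}
By Lemma~\ref{lem:star}~(b), there is $K$ such that $P\coloneqq\{\omega_n^\star\le K\rho_G^{\otimes n}\}$ satisfies $\tr[\rho^{\otimes n}(1-P)]\le\varepsilon^2/4$ for all large $n$. The operators $P$, $\omega_n^\star$, and $\rho_G^{\otimes n}$ commute, so
\begin{equation}
P\sigma^{\otimes n}P\le P\omega_n^\star P\le K\rho_G^{\otimes n}\qquad\forall\sigma\in\cG .
\end{equation}
Thus $\beta_n(PTP)\le K\tr[\rho_G^{\otimes n}T]$ for every test $T$. By the gentle measurement lemma, $\|\rho^{\otimes n}-P\rho^{\otimes n}P\|_1\le\varepsilon$, so $\alpha_n(PTP)\le\alpha_n(T)+\varepsilon$. This proves~\eqref{eq:constant}.

For~\eqref{eq:second}, we use the second-order expansion for simple hypotheses~\cite{Li,TH13}, in its version for separable Hilbert spaces~\cite{KaurWilde,OMW}. Write $\rho=\sum_ix_i|u_i\rangle\langle u_i|$ and $\rho_G=\sum_jy_j|v_j\rangle\langle v_j|$. Let $Z$ take the value $\log(x_i/y_j)$ with probability $x_i|\langle u_i|v_j\rangle|^2$. The expansion states that, if $\mathbb E|Z|^3<\infty$ and $V(\rho)>0$, then
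\begin{equation}\label{eq:simple}
\lim_{n\to\infty}\ha\big(e^{-n\Delta(\rho)-r\sqrt n}\,\big|\,\rho_G\big)=\Phi\Big(r/\sqrt{V(\rho)}\Big)\qquad\forall r\in\mathbb R .
\end{equation}
To check the moment condition, note that $\Pr[Z<-t]\le e^{-t}$ and $Z\le-\log y_j$. The variable $-\log y_j$ is distributed as the observable $-\log\rho_G$ in the state $\rho$. In coordinates where $\rho_G=\tau_\nu$, this observable is bounded by a multiple of $1+\hat N$ on the support of $\rho_G$. Hence $\tr[\rho\hat N^3]<\infty$ implies $\mathbb E|Z|^3<\infty$.

The lower bound in~\eqref{eq:second} follows from $\ha(\mu)\ge\ha(\mu|\rho_G)$ and~\eqref{eq:simple}. For the upper bound, combine~\eqref{eq:constant} with~\eqref{eq:simple} at any $r'>r$, and let $r'\to r$ and $\varepsilon\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{HT}M.~Hayashi and M.~Tomamichel. Correlation detection and an operational interpretation of the R\'enyi mutual information. \emph{J. Math. Phys.} 57, 102201 (2016).

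\bibitem{TH}M.~Tomamichel and M.~Hayashi. Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions. \emph{IEEE Trans. Inf. Theory} 64, 1064 (2018).

\bibitem{Burri}L.~Burri. Doubly minimized Petz and sandwiched R\'enyi mutual information: Operational interpretation from binary quantum state discrimination. arXiv preprint (first version June 2024).

\bibitem{BBH}M.~Berta, F.~G.~S.~L.~Brand\~ao, and C.~Hirche. On composite quantum hypothesis testing. \emph{Commun. Math. Phys.} 385, 55 (2021).

\bibitem{MSW}M.~Mosonyi, Z.~Szil\'agyi, and M.~Weiner. On the error exponents of binary state discrimination with composite hypotheses. \emph{IEEE Trans. Inf. Theory} 68, 1032 (2022).

\bibitem{HF}M.~Hayashi and K.~Fang. Operational interpretation of the reverse sandwiched R\'enyi divergences in composite quantum hypothesis testing. arXiv:2605.02203 (2026).

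\bibitem{GPB}M.~G.~Genoni, M.~G.~A.~Paris, and K.~Banaszek. Quantifying the non-Gaussian character of a quantum state by quantum relative entropy. \emph{Phys. Rev. A} 78, 060303(R) (2008).

\bibitem{MM}P.~Marian and T.~A.~Marian. Relative entropy is an exact measure of non-Gaussianity. \emph{Phys. Rev. A} 88, 012322 (2013).

\bibitem{HY}M.~Hayashi and H.~Yamasaki. The generalized quantum Stein's lemma and the second law of quantum resource theories. \emph{Nat. Phys.} 21, 1988 (2025).

\bibitem{Lami}L.~Lami. A solution of the generalized quantum Stein's lemma. \emph{IEEE Trans. Inf. Theory} 71, 4454 (2025).

\bibitem{Gao}L.~Gao. A generalized quantum Stein lemma on von Neumann algebras. arXiv:2610.02134 (2026).

\bibitem{BRT}S.~Beigi, R.~Rubboli, and M.~Tomamichel. Additivity of quantum relative entropies as a single-copy criterion. arXiv:2507.05696 (2025).

\bibitem{Girardi}F.~Girardi et al. Is it Gaussian? Testing bosonic quantum states. arXiv preprint (2025).

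\bibitem{Iyer}V.~Iyer, B.~O'Gorman, O.~Parekh, K.~Thompson, and A.~Zhao. Optimal testing of fermionic and bosonic Gaussian states. arXiv:2609.39113 (2026).

\bibitem{Rad}M.~Yaghubi Rad et al. Testing quantum Gaussianity with constant sample complexity. arXiv:2609.40270 (2026).

\bibitem{Briet}J.~Bri\"et, D.~Castro-Silva, M.~Walter, and F.~Witteveen. Testing bosonic and fermionic Gaussian states with a constant number of copies. arXiv:2610.06794 (2026).

\bibitem{GRTAL}F.~Girardi, J.~Rizzo, L.~Turner, G.~Adesso, and L.~Lami. A fully Gaussian quantum Stein's lemma. arXiv:2609.40307 (2026).

\bibitem{Leverrier}A.~Leverrier. Security of continuous-variable quantum key distribution via a Gaussian de Finetti reduction. \emph{Phys. Rev. Lett.} 118, 200501 (2017).

\bibitem{CB}B.~S.~Clarke and A.~R.~Barron. Information-theoretic asymptotics of Bayes methods. \emph{IEEE Trans. Inf. Theory} 36, 453 (1990).

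\bibitem{KW}M.~Keyl and R.~F.~Werner. Estimating the spectrum of a density operator. \emph{Phys. Rev. A} 64, 052311 (2001).

\bibitem{CL}H.-C.~Cheng and P.-C.~Liu. Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics. arXiv:2606.06246 (2026).

\bibitem{Weedbrook}C.~Weedbrook et al. Gaussian quantum information. \emph{Rev. Mod. Phys.} 84, 621 (2012).

\bibitem{Hiai}F.~Hiai. \emph{Quantum $f$-Divergences in von Neumann Algebras}. Springer (2021).

\bibitem{NS}M.~Nussbaum and A.~Szko\l a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Ann. Statist.} 37, 1040 (2009).

\bibitem{ANSV}K.~M.~R.~Audenaert, M.~Nussbaum, A.~Szko\l a, and F.~Verstraete. Asymptotic error rates in quantum hypothesis testing. \emph{Commun. Math. Phys.} 279, 251 (2008). See also K.~M.~R.~Audenaert et al., \emph{Phys. Rev. Lett.} 98, 160501 (2007).

\bibitem{LP}A.~Lapidoth and C.~Pfister. Testing against independence and a R\'enyi information measure. In \emph{IEEE Information Theory Workshop} (2018).

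\bibitem{Csiszar}I.~Csisz\'ar. Generalized cutoff rates and R\'enyi's information measures. \emph{IEEE Trans. Inf. Theory} 41, 26 (1995).

\bibitem{FM}R.~Filip and L.~Mi\v sta, Jr. Detecting quantum states with a positive Wigner function beyond mixtures of Gaussian states. \emph{Phys. Rev. Lett.} 106, 200401 (2011).

\bibitem{KV}M.~Kashiwara and M.~Vergne. On the Segal--Shale--Weil representations and harmonic polynomials. \emph{Invent. Math.} 44, 1 (1978).

\bibitem{MO}M.~Mosonyi and T.~Ogawa. Quantum hypothesis testing and the operational interpretation of the quantum R\'enyi relative entropies. \emph{Commun. Math. Phys.} 334, 1617 (2015).

\bibitem{Li}K.~Li. Second-order asymptotics for quantum hypothesis testing. \emph{Ann. Statist.} 42, 171 (2014).

\bibitem{TH13}M.~Tomamichel and M.~Hayashi. A hierarchy of information quantities for finite block length analysis of quantum tasks. \emph{IEEE Trans. Inf. Theory} 59, 7693 (2013).

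\bibitem{KaurWilde}E.~Kaur and M.~M.~Wilde. Upper bounds on secret-key agreement over lossy thermal bosonic channels. \emph{Phys. Rev. A} 96, 062318 (2017).

\bibitem{OMW}S.~Khabbazi Oskouei, S.~Mancini, and M.~M.~Wilde. Union bound for quantum information processing. \emph{Proc. R. Soc. A} 475, 20180612 (2019).

\end{thebibliography}

\end{document}
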